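# Exact Formulas for Tangent Cones and Subdifferentials at Infinity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bao and Nam proved that the subdifferential at infinity of a proper, lower semicontinuous, convex function on $\mathbb R^n$ satisfies $\partial f(\infty)\subset\operatorname{cl}(\operatorname{dom}f^*)$, with equality when $f$ is finite and either sublinear or polyhedral. We compute $\partial f(\infty)$ for every proper, lower semicontinuous, convex function with unbounded domain, on any normed space. Equality fails in exactly two situations: $f$ is supercoercive, or its domain goes to infinity in a single direction. In both we give explicit formulas. Outside these situations, the reverse inclusion holds even without convexity. The proofs rest on a description of the tangent cone at infinity that is valid for every closed convex set and every index set. Applications include a sum rule without qualification conditions, a normal cone formula for sublevel sets, and the full KKT rule at infinity that Bao and Nam left open.

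## 1 Introduction

When an optimization problem has an unbounded feasible set, its minimizing sequences may diverge, and first-order information must be collected along such sequences. For this purpose, Nguyen and Pham [7] defined Clarke-type tangent cones, normal cones, and subgradients at infinity, and proved a Fermat rule for them. Limiting versions are due to Kim, Nguyen, and Pham [4]. Coderivatives and directional variants appear in [5, 3].

Convex analysis has older tools for the same purpose: the recession cone $\Omega^\infty$, the recession function $f^\infty$, and the domain of the conjugate $f^*$. See [9], and [8] for recent work on attainment. Bao and Nam [2] compared the two approaches in $\mathbb R^n$ and obtained
$$\Omega^\infty\subset T(\infty_I;\Omega),\qquad \partial f(\infty)\subset\operatorname{cl}(\operatorname{dom}f^*).$$
They computed $T(\infty_I;\Omega)$ for polyhedra [2, Theorem 3.13]. They proved equality in the second inclusion for finite sublinear functions [2, Theorem 4.9] and finite polyhedral functions [2, Proposition 4.10]. Their examples show that both inclusions can be strict.

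We determine when this happens and what the left-hand sides are. Call an unbounded set *ray-like with axis $e$* if $x/\|x\|\to e$ as $x$ tends to infinity in the set. Our results, which hold in normed spaces unless stated otherwise, are the following.

- For every proper, lower semicontinuous, convex $f$ with unbounded domain, Theorem 4.1 gives
$$\partial f(\infty)=\begin{cases}\emptyset&\text{if } f \text{ is supercoercive},\\ \{u\mid\langle u,e\rangle=f^\infty(e)\}&\text{if it is not, and }\operatorname{dom}f\text{ is ray-like with axis }e,\\ \operatorname{cl}(\operatorname{dom}f^*)&\text{in all other cases.}\end{cases}$$
The singular subdifferential and the tangent cone to the epigraph are also computed.

- For every closed convex set and every index set, the tangent cone at infinity consists of the recession directions and the *return directions* (Theorem 3.2). With the full index set, $T(\infty;\Omega)=\Omega^\infty$ unless $\Omega$ is ray-like, in which case $T(\infty;\Omega)$ is a line (Theorem 3.4).

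- For nonconvex $f$ with a continuous affine minorant, $\partial f^{**}(\infty)\subset\partial f(\infty)$ (Theorem 4.5). This strengthens the Fermat rule of [7] (Corollary 5.2).

- We derive sum and sublevel-set rules without qualification conditions (Propositions 4.7 and 4.9), exact rules for infimal convolutions and marginal functions in $\mathbb R^n$ (Proposition 4.10), and a KKT rule (Theorem 5.1). The last three answer questions raised in [2, Sections 5 and 6].

The main argument concatenates short tangent steps. This device is familiar from Euler polygons in viability theory [1], and a version with a fixed number of steps appears in [7, Lemma 3.4]. Here we continue the steps until the polygon leaves a prescribed neighborhood of infinity.

Section 2 fixes notation and lists the classical results we need. Section 3 treats sets, Section 4 treats functions and calculus rules, and Section 5 treats convex programs. Section 6 concludes.

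## 2 Preliminaries

Let $X$ and $Z$ be real normed spaces. We write $B(w;\varepsilon)$ for an open ball, ${\rm d}(\cdot;\Omega)$ for the distance function, and $\delta_C$, $\sigma_C$ for the indicator and support functions. We set $\mathbb R_-:=(-\infty,0]$ and $\operatorname{cone}K:=\mathbb R_+K$. The polar of a cone $K$ is $K^\circ$. Closures in $X^*$ are weak\* closures, and support functions and polars of subsets of $X^*$ are taken in $X$.

The recession cone $C^\infty$ of a nonempty closed convex set $C\subset Z$ has two standard properties:
$$z_k\in C,\quad s_k\to\infty,\quad z_k/s_k\to w\quad\Longrightarrow\quad w\in C^\infty,\tag{2.1}$$
$$w\notin C^\infty\quad\Longrightarrow\quad \sigma_C(v)<\infty\ \text{ and }\ \langle v,w\rangle>0\ \text{ for some }v\in Z^*.\tag{2.2}$$
For (2.1), note that $(1-t/s_k)z+(t/s_k)z_k\to z+tw$ for $z\in C$ and $t\ge0$. For (2.2), separate from $C$ a point $z+tw\notin C$ with $z\in C$ and $t>0$.

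Let $\Gamma(X)$ be the set of proper, lower semicontinuous, convex functions on $X$. For $f\in\Gamma(X)$, the recession function is $f^\infty(d):=\lim_{t\to\infty}f(x_0+td)/t$, where $x_0\in\operatorname{dom}f$ is arbitrary. Such an $f$ is the supremum of its continuous affine minorants, and
$$(\operatorname{epi}f)^\infty=\operatorname{epi}f^\infty,\qquad f^\infty=\sigma_{\operatorname{dom}f^*},\qquad\partial f^\infty(0)=\operatorname{cl}(\operatorname{dom}f^*).\tag{2.3}$$
See [9, Theorems 8.5 and 13.3] and [11, Chapter 2]. The following classical results are used only in the applications.

**Lemma 2.1.**

(i) *([11, Theorem 2.8.7], [9, Theorem 23.8]) Let $\varphi_1,\dots,\varphi_m\in\Gamma(X)$ be sublinear. Suppose that all but one are finite and continuous, or that $X=\mathbb R^n$ and $\bigcap_i\operatorname{ri}\operatorname{dom}\varphi_i\ne\emptyset$. Then $\partial(\sum_i\varphi_i)(0)=\sum_i\partial\varphi_i(0)$.*

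(ii) *([6, Section 8.3]) Let $\varphi,\psi_1,\dots,\psi_m$ be real convex functions on a convex set $D$, and let $\max_j\psi_j(d_0)<0$ for some $d_0\in D$. If $\varphi\ge0$ wherever $\max_j\psi_j\le0$, then $\varphi+\sum_j\lambda_j\psi_j\ge0$ on $D$ for some $\lambda_j\ge0$.*

(iii) *([9, Theorems 6.5 and 16.4]) If $f,g\in\Gamma(\mathbb R^n)$ and $\operatorname{ri}\operatorname{dom}f^*\cap\operatorname{ri}\operatorname{dom}g^*\neq\emptyset$, then the infimal convolution $h=f\square g$ belongs to $\Gamma(\mathbb R^n)$, and $\operatorname{cl}\operatorname{dom}h^*=\operatorname{cl}\operatorname{dom}f^*\cap\operatorname{cl}\operatorname{dom}g^*$.*

(iv) *([9, Theorems 6.7 and 16.3]) If $F\in\Gamma(\mathbb R^n\times\mathbb R^p)$ and $\operatorname{ri}\operatorname{dom}F^*$ meets $\mathbb R^n\times\{0\}$, then $\mu:=\inf_yF(\cdot,y)$ belongs to $\Gamma(\mathbb R^n)$, and $\operatorname{cl}\operatorname{dom}\mu^*=\{u\mid(u,0)\in\operatorname{cl}\operatorname{dom}F^*\}$.*

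Fix a linear map $\pi:Z\to X$ with $\|\pi\|\le1$. For $\Omega\subset Z$ and $\gamma>0$, put
$$\Omega_\gamma:=\{z\in\Omega\mid\|\pi z\|\le\gamma\}.$$

**Definition 2.2.** Let $\pi(\Omega)$ be unbounded. A vector $w$ belongs to the *tangent cone at infinity* $T(\infty_\pi;\Omega)$ if, for all sequences $z_k\in\Omega$ with $\|\pi z_k\|\to\infty$ and $t_k\searrow0$, there are $w_k\to w$ with $z_k+t_kw_k\in\Omega$. The *normal cone at infinity* is $N(\infty_\pi;\Omega):=T(\infty_\pi;\Omega)^\circ$.

For the coordinate projection onto an index set $I$, these are the cones $T(\infty_I;\Omega)$ and $N(\infty_I;\Omega)$ of [7, 2]. We omit the subscript when $\pi$ is the identity. In $\mathbb R^n$, part (i) of the next lemma and the first assertion of (ii) are [7, Lemma 3.3 and Corollary 3.5].

**Lemma 2.3.** *Let $\pi(\Omega)$ be unbounded.*

(i) *$w\in T(\infty_\pi;\Omega)$ if and only if for every $\varepsilon>0$ there are $\gamma,t_0>0$ such that*
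$${\rm d}(z+tw;\Omega)<\varepsilon t\qquad\text{for all }z\in\Omega\setminus\Omega_\gamma\text{ and }0<t\le t_0.\tag{2.4}$$

(ii) *$T(\infty_\pi;\Omega)$ is a closed convex cone, and it equals $T(\infty_\pi;\operatorname{cl}\Omega)$.*

(iii) *Let $\Omega$ be convex. Suppose that for every sequence $z_k\in\Omega$ with $\|\pi z_k\|\to\infty$ there are, for large $k$, points $z_k'\in\Omega$ and numbers $\tau_k\ge1$ with $(z_k'-z_k)/\tau_k\to w$. Then $w\in T(\infty_\pi;\Omega)$.*

**Proof.** (i) If the condition fails for some $\varepsilon$, there are sequences as in Definition 2.2 with ${\rm d}(z_k+t_kw;\Omega)\ge\varepsilon t_k$, so $w$ is not tangent. If the condition holds, then ${\rm d}(z_k+t_kw;\Omega)/t_k\to0$ along all such sequences, and almost nearest points supply the vectors $w_k$.

(ii) Rescaling $t_k$ shows that the set is a cone. It is closed under addition because Definition 2.2 can be applied again to the sequence $z_k+t_kw_k$. Closedness and the last assertion follow from (i), since ${\rm d}(\cdot;\Omega)={\rm d}(\cdot;\operatorname{cl}\Omega)$ is $1$-Lipschitz.

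(iii) For large $k$ we have $t_k\le\tau_k$, so convexity allows the choice $w_k:=(z_k'-z_k)/\tau_k$. For the remaining $k$, take $w_k:=0$. $\square$

We next name the two properties behind the exceptional cases.

**Definition 2.4.** An unbounded set $Q\subset X$ is *ray-like with axis $e$* if $x/\|x\|\to e$ in norm as $\|x\|\to\infty$ with $x\in Q$. The *growth rate* of $f:X\to\mathbb R\cup\{\infty\}$ is
$$\kappa(f):=\liminf_{\|x\|\to\infty}\frac{f(x)}{\|x\|},$$
and $f$ is *supercoercive* if $\kappa(f)=\infty$.

An unbounded subset of a ray-like set is ray-like with the same axis $e$. In particular, if such a set contains $x+\mathbb R_+d$, then $d\in\mathbb R_+e$. For $f\in\Gamma(X)$, we have $\kappa(f)>-\infty$ and
$$f^\infty(d)\ge\kappa(f)\|d\|\qquad\text{for all }d\neq0.\tag{2.5}$$

**Remark 2.5.** In $\mathbb R^n$ both properties have classical descriptions. For an unbounded convex set $Q$, the cluster points of $x/\|x\|$ are the unit vectors of $(\operatorname{cl}Q)^\infty$. Hence $Q$ is ray-like exactly when $(\operatorname{cl}Q)^\infty$ is a ray. By (2.1), (2.5), and compactness of the sphere, $f\in\Gamma(\mathbb R^n)$ is supercoercive exactly when $\operatorname{dom}f^\infty=\{0\}$, that is, when $\operatorname{dom}f^*=\mathbb R^n$.

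## 3 Tangent Cones and Normal Cones at Infinity: Exact Descriptions

In this section $\Omega\subset Z$ is a set for which $\pi(\Omega)$ is unbounded.

### 3.1 Return Directions

**Definition 3.1.** A vector $w\in Z$ is a *return direction* of $\Omega$ if for every $\varepsilon>0$ there is $\gamma>0$ such that
$$\Omega\subset\Omega_\gamma-\operatorname{cone}B(w;\varepsilon).\tag{3.1}$$
The set of return directions is denoted by $R_\pi(\Omega)$.

Thus every point of $\Omega$ can reach $\Omega_\gamma$ by a single move in a direction close to $w$. This is a strong global restriction on $\Omega$. Nevertheless, every tangent vector at infinity that is not a recession direction satisfies it.

**Theorem 3.2.** *Let $C:=\operatorname{cl}\operatorname{conv}\Omega$. Then*
$$T(\infty_\pi;\Omega)\subset C^\infty\cup R_\pi(\Omega)\subset T(\infty_\pi;C).$$
*In particular, $N(\infty_\pi;C)\subset N(\infty_\pi;\Omega)$. If $\Omega$ is closed and convex, then*
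$$T(\infty_\pi;\Omega)=\Omega^\infty\cup R_\pi(\Omega).\tag{3.2}$$

**Proof.** *First inclusion.* Let $w\in T(\infty_\pi;\Omega)\setminus C^\infty$. By (2.2), there is $v\in Z^*$ that is bounded above on $\Omega$ and satisfies $\langle v,w\rangle=2$. It suffices to prove (3.1) for small $\varepsilon$, so assume $\varepsilon\|v\|\le1$. Then $\langle v,\cdot\rangle\ge1$ on $B(w;\varepsilon)$. Choose $\gamma$ and $t_0$ as in (2.4).

Start from any $z_0\in\Omega$. As long as $z_j\notin\Omega_\gamma$, use (2.4) to choose $w_j\in B(w;\varepsilon)$ with
$$z_{j+1}:=z_j+t_0w_j\in\Omega.$$
Each step increases $\langle v,z_j\rangle$ by at least $t_0$. Since $v$ is bounded above on $\Omega$, the process stops at some $z_m\in\Omega_\gamma$ with $m\ge0$. The set $\operatorname{cone}B(w;\varepsilon)$ is a convex cone, so it contains $z_m-z_0=t_0\sum_{j<m}w_j$. As $\gamma$ does not depend on $z_0$, this proves (3.1).

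*Second inclusion.* The inclusion $C^\infty\subset T(\infty_\pi;C)$ is immediate from Definition 2.2. Let $w\in R_\pi(\Omega)$, fix $\varepsilon>0$, and take $\gamma$ from (3.1). The convex set $C_\gamma-\operatorname{cone}B(w;\varepsilon)$ contains $\Omega$, and hence contains $\operatorname{conv}\Omega$.

Let $z\in\operatorname{conv}\Omega$ satisfy $\|\pi z\|>\gamma+\|w\|+\varepsilon$. There are $\tau\ge0$ and $w'\in B(w;\varepsilon)$ with $z+\tau w'\in C_\gamma$. From $\|\pi z\|\le\gamma+\tau(\|w\|+\varepsilon)$ we get $\tau>1$. For $0<t\le1$, convexity now gives $z+tw'\in C$, and therefore
$${\rm d}(z+tw;\operatorname{conv}\Omega)\le t\|w-w'\|<\varepsilon t.$$
By Lemma 2.3(i) and (ii), $w\in T(\infty_\pi;\operatorname{conv}\Omega)=T(\infty_\pi;C)$. $\square$

Return directions outside $\ker\pi$ can occur only in one way.

**Lemma 3.3.** *If $w\in R_\pi(\Omega)$ and $a:=\pi w\ne0$, then $\pi(\Omega)$ is ray-like with axis $-a/\|a\|$.*

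**Proof.** Fix $0<\varepsilon<\|a\|$ and take $\gamma$ from (3.1). Every $x\in\pi(\Omega)$ has the form $x=y-\tau a'$ with $\|y\|\le\gamma$, $\tau\ge0$, and $\|a'-a\|<\varepsilon$. In particular, $\tau\ge(\|x\|-\gamma)/(2\|a\|)$. For large $\|x\|$ we therefore have
$$\|x/\tau+a\|\le\gamma/\tau+\varepsilon\le2\varepsilon.$$
Apply the elementary inequality $\big\|p/\|p\|-q/\|q\|\big\|\le2\|p-q\|/\|q\|$ to $p=x/\tau$ and $q=-a$. It gives
$$\left\|\frac{x}{\|x\|}+\frac{a}{\|a\|}\right\|\le\frac{4\varepsilon}{\|a\|}.$$
Since $\varepsilon$ is arbitrarily small, the claim follows. $\square$

### 3.2 Comparison with the Recession Cone

**Theorem 3.4.** *Let $\Omega$ be closed and convex, and write $T:=T(\infty_\pi;\Omega)$.*

(i) *Suppose that $\pi(\Omega)$ is not ray-like. Then $T=\Omega^\infty$ or $T\subset\ker\pi$. In particular, if $\Omega^\infty\not\subset\ker\pi$, then $T=\Omega^\infty$ and $N(\infty_\pi;\Omega)=(\Omega^\infty)^\circ$.*

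(ii) *If $\pi(\Omega)$ is ray-like with axis $e$, then $T\subset\Omega^\infty\cup\pi^{-1}(\mathbb R_-e)$.*

(iii) *Let $\pi$ be the identity. If $\Omega$ is not ray-like, then $T=\Omega^\infty$. If $\Omega$ is ray-like with axis $e$, then $\Omega^\infty=\mathbb R_+e$ and $T=\mathbb Re$.*

**Proof.** (i) By (3.2) and Lemma 3.3, $T\setminus\ker\pi\subset\Omega^\infty\subset T$. Suppose that there is $w_0\in T\setminus\ker\pi$, and let $w\in T$. For all small $s>0$, we have $w+sw_0\in T\setminus\ker\pi\subset\Omega^\infty$. Letting $s\searrow0$ gives $w\in\Omega^\infty$.

(ii) This follows directly from (3.2) and Lemma 3.3.

(iii) The first assertion follows from (i), since $\ker\pi=\{0\}$. Now let $\Omega$ be ray-like with axis $e$. Then $\Omega^\infty\subset\mathbb R_+e$, and $e\in\Omega^\infty$ by (2.1). Part (ii) gives $T\subset\mathbb Re$. Finally, fix $z_0\in\Omega$. If $z_k\in\Omega$ and $\|z_k\|\to\infty$, then $(z_0-z_k)/\|z_k\|\to-e$. Thus $-e\in T$ by Lemma 2.3(iii). $\square$

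For partial index sets, (3.2) cannot in general be replaced by a formula involving only $\Omega^\infty$ and $\pi(\Omega)$.

**Example 3.5.** In $\mathbb R^3$, let $\pi(x,y_1,y_2):=x$ and
$$\Omega:=\{y_1\ge0,\ y_2\ge x^2\},\qquad\Omega':=\{y_1\ge x^2,\ y_2\ge x^2\}.$$
Both sets project onto $\mathbb R$ and have recession cone $\{0\}\times\mathbb R_+^2$. By Theorem 3.4(i), both tangent cones lie in $\{0\}\times\mathbb R^2$.

Apply Lemma 2.3(iii) with $\tau=x^2$. The point $z'=(0,y_1,y_2-x^2)$ shows that $(0,0,-1)$ is tangent to $\Omega$ at infinity. The point $z'=(0,y_1-x^2,y_2-x^2)$ shows that $(0,-1,-1)$ is tangent to $\Omega'$ at infinity. The points $(k,0,k^2)\in\Omega$ exclude tangent vectors to $\Omega$ with negative second coordinate. Hence
$$T(\infty_\pi;\Omega)=\{0\}\times\mathbb R_+\times\mathbb R,\qquad T(\infty_\pi;\Omega')=\{0\}\times\mathbb R^2.$$

## 4 Subdifferential at Infinity

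Give $X\times\mathbb R$ the norm $\|x\|+|r|$, and let $\pi(x,r):=x$. For $f:X\to\mathbb R\cup\{\infty\}$ with unbounded domain, put $T_f:=T(\infty_\pi;\operatorname{epi}f)$. Following [7, 2], define
$$\partial f(\infty):=\{u\in X^*\mid(u,-1)\in T_f^\circ\},\qquad\partial^\infty f(\infty):=\{u\in X^*\mid(u,0)\in T_f^\circ\}.$$

### 4.1 A Complete Characterization

The following theorem is our main result.

**Theorem 4.1.** *Let $f\in\Gamma(X)$ have unbounded domain. Exactly one of the following cases occurs.*

**(A)** *$f$ is not supercoercive and $\operatorname{dom}f$ is not ray-like. Then*
$$T_f=\operatorname{epi}f^\infty,\qquad\partial f(\infty)=\operatorname{cl}(\operatorname{dom}f^*),\qquad\partial^\infty f(\infty)=(\operatorname{dom}f^\infty)^\circ.$$

**(B)** *$f$ is not supercoercive and $\operatorname{dom}f$ is ray-like with axis $e$. Then $\operatorname{dom}f^\infty=\mathbb R_+e$, $f^\infty(e)=\kappa(f)$, and*
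$$T_f=\{(se,\rho)\mid s\in\mathbb R,\ \rho\ge sf^\infty(e)\},$$
$$\partial f(\infty)=\{u\mid\langle u,e\rangle=f^\infty(e)\},\qquad\partial^\infty f(\infty)=\{u\mid\langle u,e\rangle=0\}.$$

**(C)** *$f$ is supercoercive and $\operatorname{dom}f$ is not ray-like. Then*
$$T_f=\{0\}\times\mathbb R,\qquad\partial f(\infty)=\emptyset,\qquad\partial^\infty f(\infty)=X^*.$$

**(D)** *$f$ is supercoercive and $\operatorname{dom}f$ is ray-like with axis $e$. Then*
$$T_f=\mathbb R_-e\times\mathbb R,\qquad\partial f(\infty)=\emptyset,\qquad\partial^\infty f(\infty)=\{u\mid\langle u,e\rangle\ge0\}.$$

**Proof.** Fix $x_0\in\operatorname{dom}f$. By (2.3) and (3.2), the closed convex cone $T_f$ contains $\operatorname{epi}f^\infty$. Note that $(0,1)\in\operatorname{epi}f^\infty$ and $(0,-1)\notin\operatorname{epi}f^\infty$.

*Step 1: $(0,-1)\in T_f$ if and only if $f$ is supercoercive.* Let $f$ be supercoercive, and let $(x_k,r_k)\in\operatorname{epi}f$ with $\|x_k\|\to\infty$. Then $r_k/\|x_k\|\to\infty$, so
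$$\frac{(x_0,f(x_0))-(x_k,r_k)}{r_k}\to(0,-1).$$
Lemma 2.3(iii) gives $(0,-1)\in T_f$.

Conversely, let $(0,-1)\in T_f$. By (3.2), it is a return direction of $\operatorname{epi}f$. Fix $\varepsilon\in(0,1)$ and take $\gamma$ from (3.1). Since $f$ has a continuous affine minorant, there is $\beta\in\mathbb R$ with $f(x')\ge\beta$ whenever $\|x'\|\le\gamma$. For each $x\in\operatorname{dom}f$, (3.1) allows us to write
$$(x,f(x))=(x',r')-\tau(\xi,\theta-1),$$
where $\|x'\|\le\gamma$, $r'\ge\beta$, $\tau\ge0$, and $\|\xi\|+|\theta|<\varepsilon$. The first component gives $\|x\|\le\gamma+\tau\varepsilon$. The second then gives
$$f(x)\ge\beta+\tau(1-\varepsilon)\ge\beta+\frac{1-\varepsilon}{\varepsilon}(\|x\|-\gamma).$$
Thus $\kappa(f)\ge(1-\varepsilon)/\varepsilon$ for every $\varepsilon\in(0,1)$, and $f$ is supercoercive.

*Step 2: the tangent cone in cases (A) and (C).* By Theorem 3.4(i), either $T_f=\operatorname{epi}f^\infty$ or $T_f\subset\{0\}\times\mathbb R$.

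In case (A), the second alternative and Step 1 give $T_f=\{0\}\times\mathbb R_+\subset\operatorname{epi}f^\infty$. Hence $T_f=\operatorname{epi}f^\infty$ under either alternative. In case (C), Step 1 excludes the first alternative and gives $T_f=\{0\}\times\mathbb R$.

*Step 3: the tangent cone in cases (B) and (D).* If $d\in\operatorname{dom}f^\infty$, then $x_0+\mathbb R_+d\subset\operatorname{dom}f$. Hence $\operatorname{dom}f^\infty\subset\mathbb R_+e$, and Theorem 3.4(ii) yields
$$T_f\subset\operatorname{epi}f^\infty\cup(\mathbb R_-e\times\mathbb R)\subset\mathbb Re\times\mathbb R.\tag{4.1}$$
We claim that
$$(-e,-\alpha)\in T_f\qquad\text{for every real }\alpha<\kappa(f).\tag{4.2}$$
Let $(x_k,r_k)\in\operatorname{epi}f$ with $\|x_k\|\to\infty$. Then $r_k-\alpha\|x_k\|\to\infty$, so $(x_0,r_k-\alpha\|x_k\|)\in\operatorname{epi}f$ for large $k$. Moreover,
$$\frac{(x_0,r_k-\alpha\|x_k\|)-(x_k,r_k)}{\|x_k\|}\to(-e,-\alpha).$$
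Lemma 2.3(iii) proves the claim.

In case (D), (2.5) gives $\operatorname{epi}f^\infty=\{0\}\times\mathbb R_+$. Then (4.1), (4.2), and Step 1 show that $T_f=\mathbb R_-e\times\mathbb R$.

In case (B), $\kappa:=\kappa(f)$ is finite. Choose $x_k\in\operatorname{dom}f$ with $\|x_k\|\to\infty$ and $f(x_k)/\|x_k\|\to\kappa$. Then $(x_k,f(x_k))/\|x_k\|\to(e,\kappa)$, so $(e,\kappa)\in\operatorname{epi}f^\infty$ by (2.1). Together with (2.5), this gives $f^\infty(e)=\kappa$ and $\operatorname{dom}f^\infty=\mathbb R_+e$. Letting $\alpha\nearrow\kappa$ in (4.2), we obtain
$$\mathbb R(e,\kappa)+\mathbb R_+(0,1)\subset T_f.$$
By (4.1), any further element of $T_f$ has the form $(se,\rho)$ with $\rho<s\kappa$. Adding $-s(e,\kappa)\in T_f$ and rescaling would give $(0,-1)\in T_f$, contrary to Step 1. The displayed inclusion is therefore an equality.

*Step 4: polars.* In case (A), $(u,-1)\in T_f^\circ$ means $\langle u,\cdot\rangle\le f^\infty$, which by (2.3) means $u\in\operatorname{cl}(\operatorname{dom}f^*)$. Likewise, $(u,0)\in T_f^\circ$ means $u\in(\operatorname{dom}f^\infty)^\circ$. In the other cases, $(u,c)\in T_f^\circ$ is equivalent to:

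- $c\le0$ and $\langle u,e\rangle+c\kappa=0$ in case (B);
- $c=0$ in case (C);
- $c=0$ and $\langle u,e\rangle\ge0$ in case (D).

Taking $c=-1$ and $c=0$ completes the proof. $\square$

We say that $f$ is *of type* (A), (B), (C), or (D) accordingly. The equality cases in [2, Theorem 4.9] and in the upper estimate of [2, Proposition 4.7] can now be read off.

**Corollary 4.2.** *Let $f\in\Gamma(X)$ have unbounded domain.*

(i) *$\partial f(\infty)=\operatorname{cl}(\operatorname{dom}f^*)$ if and only if $f$ is of type (A).*

(ii) *$\partial^\infty f(\infty)=(\operatorname{dom}f^\infty)^\circ$ if and only if $\operatorname{dom}f$ is not ray-like.*

(iii) *If $X=\mathbb R^n$ and $f$ is finite, then $\partial f(\infty)=\operatorname{cl}(\operatorname{dom}f^*)$ unless $\operatorname{dom}f^*=\mathbb R^n$, in which case $\partial f(\infty)=\emptyset$.*

**Proof.** In case (B), $\operatorname{cl}(\operatorname{dom}f^*)$ and $(\operatorname{dom}f^\infty)^\circ$ are half-spaces, and the two subdifferentials are their boundary hyperplanes. In cases (C) and (D), both sets equal $X^*$. Comparison with Theorem 4.1 gives (i) and (ii). Part (iii) follows from Remark 2.5, since $\mathbb R^n$ is not ray-like. $\square$

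**Example 4.3.** Finite sublinear functions and finite polyhedral functions on $\mathbb R^n$ are of type (A), so the two equality results of [2] are special cases.

The function $f=-\log\det$ on positive definite $n\times n$ matrices belongs to neither class. Its recession function is the indicator of the positive semidefinite cone. For $n\ge2$ it is of type (A), and $\partial f(\infty)$ is the negative semidefinite cone. For $n=1$ it is of type (B), and $\partial f(\infty)=\{0\}$.

On $\ell^2$, let $f(x):=\sum_kx_k^2/k^2$ and $g(x):=\|x\|^2$. Both are finite and have recession function $\delta_{\{0\}}$. Since $f(ke_k)=1$ for the standard basis vectors $e_k$, we get $\partial f(\infty)=\ell^2$, whereas $\partial g(\infty)=\emptyset$. In infinite dimensions, therefore, the domain and the recession function do not determine the type.

**Remark 4.4.** In $\mathbb R^n$, classical results give another route to part of case (A). A maximal monotone operator fails to be locally bounded exactly on the boundary of its closed domain [10, Corollary 12.38]. Applied to $\partial f^*$, this identifies the limiting subdifferential at infinity of [4] with $\operatorname{bd}(\operatorname{dom}f^*)$. Taking convex hulls, with [2, Proposition 4.3] and [9, Theorem 18.4], then gives $\partial f(\infty)=\operatorname{cl}(\operatorname{dom}f^*)$ whenever the latter set is neither $\mathbb R^n$ nor a half-space. This route does not decide the half-space case, where both (A) and (B) occur, and we do not use it.

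### 4.2 The Nonconvex Case

The lower estimate for $\partial f(\infty)$ needs neither convexity nor lower semicontinuity. Here $f^{**}$ denotes the biconjugate on $X$.

**Theorem 4.5.** *Let $f:X\to\mathbb R\cup\{\infty\}$ have unbounded domain and a continuous affine minorant. Then*
$$\partial f^{**}(\infty)\subset\partial f(\infty),\qquad\partial^\infty f^{**}(\infty)\subset\partial^\infty f(\infty).$$
*If $f$ is not supercoercive and $\operatorname{dom}f$ is not ray-like, then $\operatorname{cl}(\operatorname{dom}f^*)\subset\partial f(\infty)$.*

**Proof.** We have $f^{**}\in\Gamma(X)$ and $\operatorname{epi}f^{**}=\operatorname{cl}\operatorname{conv}\operatorname{epi}f$, so Theorem 3.2 gives the displayed inclusions. Under the last hypotheses, $f^{**}\le f$ implies that $f^{**}$ is of type (A). Since $f^{***}=f^*$, Theorem 4.1 gives $\partial f^{**}(\infty)=\operatorname{cl}(\operatorname{dom}f^*)$. $\square$

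### 4.3 Calculus Rules

We first record how types pass to minorants.

**Lemma 4.6.** *Let $f,h\in\Gamma(X)$, with $\operatorname{dom}h$ unbounded and $f\le h+M(1+\|\cdot\|)$ for some $M\ge0$. If $h$ is of type (A), so is $f$. If $h$ is of type (B), then $f$ is of type (A), or of type (B) with the same axis.*

**Proof.** We have $\kappa(f)\le\kappa(h)+M$ and $\operatorname{dom}h\subset\operatorname{dom}f$. If $\operatorname{dom}f$ is ray-like, then so is $\operatorname{dom}h$, with the same axis. $\square$

Let $\Phi_f$ be the support function of $\partial f(\infty)$. Theorem 4.1 gives
$$\begin{aligned}&\text{type (A):}&&\Phi_f=f^\infty;\\&\text{type (B):}&&\Phi_f(se)=sf^\infty(e)\ \text{ for }s\in\mathbb R,\qquad\Phi_f=\infty\ \text{ outside }\mathbb Re.\end{aligned}\tag{4.3}$$

**Proposition 4.7.** *Let $f_1,\dots,f_m\in\Gamma(X)$, and suppose that $h:=\sum_if_i$ has unbounded domain. Then*
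$$\partial h(\infty)\subset\operatorname{cl}\big(\partial f_1(\infty)+\dots+\partial f_m(\infty)\big),$$
*with equality if $h$ is of type (A). Both assertions hold without the closure if all but one of the $f_i$ are Lipschitz on $X$, or if $X=\mathbb R^n$ and $\bigcap_i\operatorname{ri}\operatorname{dom}f_i^\infty\neq\emptyset$.*

**Proof.** We may assume that $h$ is of type (A) or (B), since otherwise $\partial h(\infty)=\emptyset$. Every summand has a continuous affine minorant, so Lemma 4.6 applies to each pair $f_i,h$. Hence $S:=\sum_i\partial f_i(\infty)$ is nonempty and convex. We also have $\sigma_S=\sum_i\Phi_{f_i}$ and $h^\infty=\sum_if_i^\infty$.

Suppose that all $f_i$ are of type (A), as happens when $h$ is. Then $\sigma_S=h^\infty$, so $\operatorname{cl}S=\operatorname{cl}(\operatorname{dom}h^*)$. Theorem 4.1 gives the inclusion and the equality assertion.

Otherwise, $h$ and at least one $f_i$ are of type (B), and all functions of this type share an axis $e$. By (4.3), $\sigma_S=\infty$ outside $\mathbb Re$, and $\sigma_S(e)=h^\infty(e)$. Since $S\neq\emptyset$, we also have $\sigma_S(-e)\ge-h^\infty(e)$. Any $u\in\partial h(\infty)$ satisfies $\langle u,e\rangle=h^\infty(e)$. Thus $\langle u,\cdot\rangle\le\sigma_S$, that is, $u\in\operatorname{cl}S$.

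Now assume one of the additional conditions, and let $u\in\partial h(\infty)\subset\partial h^\infty(0)$. Lemma 2.1(i) gives $u=\sum_iu_i$ with $u_i\in\partial f_i^\infty(0)$. If $h$ is of type (A), then $u_i\in\partial f_i(\infty)$ for all $i$. If $h$ is of type (B), the inequalities $\langle u_i,e\rangle\le f_i^\infty(e)$ add up to an equality, so each is an equality. Then $u_i\in\partial f_i(\infty)$ for either type of $f_i$. In both cases $u\in S$. $\square$

**Remark 4.8.** The sum rule in [2, Proposition 4.18] is an inclusion and assumes $\partial^\infty f_1(\infty)\cap(-\partial^\infty f_2(\infty))=\{0\}$. For $h$ of type (A), this assumption says that $\operatorname{dom}f_1^\infty-\operatorname{dom}f_2^\infty=\mathbb R^n$, which implies our relative interior condition.

Without a qualification condition, the closure is needed. Let $D:=\{(u_1,u_2)\mid u_1>0,\ u_1u_2\ge1\}$, $f_1:=\sigma_D$, and $f_2:=\delta_{\{0\}\times\mathbb R}$. Then $h=\delta_{\{0\}\times\mathbb R_-}$, and Theorem 4.1 gives
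$$\partial h(\infty)=\mathbb R\times\{0\},\qquad\partial f_1(\infty)+\partial f_2(\infty)=D+(\mathbb R\times\{0\})=\mathbb R\times(0,\infty).$$

We turn to the sublevel-set formula asked for after [2, Corollary 5.6].

**Proposition 4.9.** *Let $g_1,\dots,g_m\in\Gamma(X)$, and suppose that $C:=\{x\mid g_j(x)\le0\text{ for all }j\}$ is unbounded. Then*
$$N(\infty;C)\subset\operatorname{cl}\sum_{j=1}^m\operatorname{cone}\partial g_j(\infty),$$
*with equality if $C$ is not ray-like.*

**Proof.** The function $\delta_C$ is of type (A) or (B), and $g_j\le\delta_C$, so Lemma 4.6 applies. The convex cone $K:=\sum_j\operatorname{cone}\partial g_j(\infty)$ has polar
$$K^\circ=\{d\mid\Phi_{g_j}(d)\le0\text{ for all }j\}.$$
Suppose that all $g_j$ are of type (A), as happens when $C$ is not ray-like. Then
$$K^\circ=\{d\mid g_j^\infty(d)\le0\text{ for all }j\}=C^\infty\subset T(\infty;C).$$
By Theorem 3.4(iii), the last inclusion is an equality when $C$ is not ray-like.

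Otherwise, some $g_j$ is of type (B), and $C$ is ray-like with the same axis $e$. Then (4.3) gives $K^\circ\subset\mathbb Re=T(\infty;C)$. In both cases we conclude by taking polars, since $K^{\circ\circ}=\operatorname{cl}K$. $\square$

Bao and Nam observed that equality fails for $g(x)=-x$ on $\mathbb R$. In that example $C$ is a ray.

Finally, we sharpen the inclusions in [2, Propositions 4.23 and 4.24] to equalities.

**Proposition 4.10.**

(i) *If $f,g\in\Gamma(\mathbb R^n)$ are of type (A) and $\operatorname{ri}\operatorname{dom}f^*\cap\operatorname{ri}\operatorname{dom}g^*\ne\emptyset$, then*
$$\partial(f\square g)(\infty)=\partial f(\infty)\cap\partial g(\infty).$$

(ii) *Let $F$ and $\mu$ be as in Lemma 2.1(iv), and let $\pi(x,y,r):=x$. If $\mu$ is of type (A), then*
$$\partial\mu(\infty)=\{u\mid(u,0,-1)\in N(\infty_\pi;\operatorname{epi}F)\}.$$

**Proof.** (i) For $y\in\operatorname{dom}g$, we have $f\square g\le f(\cdot-y)+g(y)$. The right-hand side is of type (A), so $f\square g$ is of type (A) by Lemma 4.6. Now apply Theorem 4.1 and Lemma 2.1(iii).

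(ii) The set $\pi(\operatorname{epi}F)=\operatorname{dom}\mu$ is unbounded and not ray-like. Suppose that $\operatorname{epi}F^\infty\subset\ker\pi$. Then $\operatorname{cl}\operatorname{dom}F^*=\partial F^\infty(0)$ is invariant under translations by $\mathbb R^n\times\{0\}$. Lemma 2.1(iv) gives $\operatorname{cl}\operatorname{dom}\mu^*=\mathbb R^n$, so $\mu$ is supercoercive by Remark 2.5, a contradiction.

Theorem 3.4(i) therefore gives $T(\infty_\pi;\operatorname{epi}F)=\operatorname{epi}F^\infty$. The right-hand side in (ii) is thus $\{u\mid(u,0)\in\operatorname{cl}\operatorname{dom}F^*\}$. This equals $\partial\mu(\infty)$ by Lemma 2.1(iv) and Theorem 4.1. $\square$

## 5 A KKT Rule for Convex Programs at Infinity

### 5.1 Multipliers at Infinity

Let $f,g_1,\dots,g_m\in\Gamma(X)$, and consider minimizing $f$ over $C:=\{x\mid g_j(x)\le0\text{ for all }j\}$. Assume that $C\cap\operatorname{dom}f$ is unbounded, and put
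$$h:=f+\delta_C,\qquad S:=\partial f(\infty)+\sum_{j=1}^m\operatorname{cone}\partial g_j(\infty).$$

**Theorem 5.1.**

(i) *Without any qualification condition,*
$$\partial h(\infty)\subset\operatorname{cl}\big(\partial f(\infty)+N(\infty;C)\big)\subset\operatorname{cl}S.$$
*Both inclusions are equalities if $h$ is of type (A).*

(ii) *Suppose that each $g_j$ is Lipschitz on $X$, and that some $d_0\in\operatorname{dom}f^\infty$ satisfies $g_j^\infty(d_0)<0$ for all $j$. Then $\partial h(\infty)\subset S$, with equality if $h$ is of type (A). In particular, if $0\in\partial h(\infty)$, there are $\lambda_1,\dots,\lambda_m\ge0$ such that*
$$0\in\partial f(\infty)+\sum_{j=1}^m\lambda_j\,\partial g_j(\infty).$$

**Proof.** (i) Theorems 3.4(iii) and 4.1 show that $\partial\delta_C(\infty)=N(\infty;C)$. Apply Propositions 4.7 and 4.9, noting that $C$ is not ray-like when $h$ is of type (A).

(ii) We have $0\ne d_0\in C^\infty$ and $h^\infty(d_0)=f^\infty(d_0)<\infty$. By (2.5), neither $f$ nor $h$ is supercoercive. Each $g_j$ is of type (A).

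If $f$ is of type (B) with axis $e$, then so is $h$, and $d_0$ is a positive multiple of $e$. Hence $h^\infty(e)=f^\infty(e)$ and $\partial h(\infty)=\partial f(\infty)\subset S$.

If $f$ is of type (A), let $u\in\partial h(\infty)\subset\partial h^\infty(0)$. Then $f^\infty(d)-\langle u,d\rangle\ge0$ whenever $g_j^\infty(d)\le0$ for all $j$. Lemma 2.1(ii), applied on $D=\operatorname{dom}f^\infty$, gives $\lambda_j\ge0$ with
$$u\in\partial\Big(f^\infty+\sum_j\lambda_jg_j^\infty\Big)(0).$$
The functions $g_j^\infty$ are finite and continuous. By Lemma 2.1(i) and Theorem 4.1, this set equals $\partial f(\infty)+\sum_j\lambda_j\partial g_j(\infty)$. Thus $u\in S$.

The equality assertion now follows from (i). $\square$

In $\mathbb R^n$, the function $g_j$ is Lipschitz exactly when $\operatorname{dom}g_j^\infty=\mathbb R^n$. The hypotheses of (ii) are then those of the asymptotic Slater condition in [2, Corollary 5.5]. The full KKT form left open there thus needs no further assumption.

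### 5.2 Comparison with the Fermat Rule and the Attainment Criterion

We close by determining when asymptotic stationarity occurs for a function that is bounded below.

**Corollary 5.2.** *Let $h:X\to\mathbb R\cup\{\infty\}$ be bounded below, with unbounded domain. Then $0\in\partial h(\infty)$ under either of the following conditions:*

(a) *$\kappa(h)=0$;*

(b) *$\kappa(h)<\infty$ and $\operatorname{dom}h$ is not ray-like.*

*If $h\in\Gamma(X)$, then $0\in\partial h(\infty)$ holds if and only if (a) or (b) holds.*

**Proof.** Since $h$ is bounded below, $0\in\operatorname{dom}h^*$ and $0\le\kappa(h^{**})\le\kappa(h)$. Under (a) or (b), the function $h^{**}$ is of type (A), or of type (B) with $\kappa(h^{**})=0$. Theorems 4.1 and 4.5 give $0\in\partial h^{**}(\infty)\subset\partial h(\infty)$. The converse for $h\in\Gamma(X)$ is read directly from Theorem 4.1. $\square$

An unbounded minimizing sequence forces $\kappa(h)=0$, so (a) contains the Fermat rule [7, Proposition 4.4]. Condition (b) shows that its conclusion often holds whether or not the infimum is attained.

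The corollary also gives the exact scope of the attainment criterion [2, Theorem 5.2]. For $h=f+\delta_C$ bounded below, its hypothesis $0\notin\partial h(\infty)$ holds precisely when $h$ is supercoercive, or when $\operatorname{dom}h$ is ray-like and $\kappa(h)>0$.

## 6 Conclusion

For a proper, lower semicontinuous, convex function with unbounded domain, the subdifferential at infinity equals the closed domain of the conjugate unless the function is supercoercive or has a ray-like domain. The formulas in the exceptional cases are equally explicit. They all follow from the splitting of tangent vectors at infinity into recession and return directions, which also gives a lower estimate for nonconvex functions.

Two questions remain.

- *Partial index sets.* Formula (3.2) always applies, but Theorem 3.4(i) does not reduce it to the recession cone when $\pi(\Omega)$ is ray-like or $\Omega^\infty\subset\ker\pi$. It would be useful to compute $R_\pi(\Omega)$ in these cases for classes such as spectrahedra.
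- *Nonconvex equality.* We do not know a description of the nonconvex functions for which $\partial f^{**}(\infty)=\partial f(\infty)$.
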